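# Bounded Slowdown without Blocking, Waiting or Preemption: Moldable Jobs with Arbitrary Size Distributions on Divisible Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

A moldable job keeps its initial allocation of servers until it finishes, so a few very long jobs can congest a cluster for a long time. Existing schemes avoid this by blocking jobs, by resizing them, or by restricting the variability of job sizes. We show that none of these is needed when servers can be allocated in fractions.

We consider $n$ servers, Poisson arrivals, and heterogeneous jobs with concave speed-up on up to $d\le n$ servers. The scheduler knows the workload distribution but not the sizes of individual jobs. For every size distribution with finite mean, we implement any static allocation of load at most $1-\varepsilon$ so that every job starts on arrival and is never resized. The mean execution time grows by a factor $O(1+\frac dn\varepsilon^{-3}\log^2\frac1\varepsilon)$, uniformly over workloads. For fixed $\varepsilon$, the factor tends to one as $d/n\to0$.

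If sizes are known, the factor improves to $O(1+\frac dn\varepsilon^{-2}\log\frac1\varepsilon)$. In the worst case over workloads this is optimal up to the logarithm, even among offline schedules that let jobs wait. We also show that fractions are necessary: with whole servers, no bound uniform over size distributions exists at any load.

## 1 Introduction

Many jobs in computing clusters can run on a range of different numbers of servers, but cannot be resized once they have started. Such jobs are called *moldable*. Jobs that can be resized are called *malleable*.

Ghanbarian, Mukhopadhyay, Mazumdar and Guillemin [1] asked how to minimize the mean execution time of moldable jobs without blocking any of them. They identified the natural linear program for this problem. For exponential job sizes, they gave a scheme that approaches its value while blocking a vanishing fraction of jobs. Their simulations suggested that the size distribution does not matter, and they left general distributions open.

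For malleable jobs, the size distribution indeed need not matter. With linear speed-up and load $1-\varepsilon$, processor sharing starts every job at once and has mean slowdown $1/\varepsilon$ for every size distribution [2]. It achieves this by resizing all jobs at every arrival and departure.

For moldable jobs, there is a large difference between blocking few jobs and blocking none. Occasionally, very long jobs will hold so many servers that the remaining servers cannot carry the short jobs. A loss system discards the excess. A system that must serve every job accumulates it until the long jobs leave, and the resulting cost grows without bound with the ratio of the job sizes. This leads to our question:

*Can every job be given an irrevocable allocation on arrival, with a mean slowdown that is bounded over all job size distributions?*

We study this question for Poisson arrivals, divisible servers, and a scheduler that knows the workload distribution. Our contributions are as follows.

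**(1)** We answer the question positively (Theorem 2). Any static allocation of load at most $1-\varepsilon$ can be implemented with no blocking, waiting or preemption, and without observing job sizes. The mean execution time of jobs of every class and size grows by a factor $O(1+\frac dn\varepsilon^{-3}\log^2\frac1\varepsilon)$. The bound holds for all $n$, all $d\le n$ and any number of classes, and it needs only a finite mean size. For known sizes, $\varepsilon^{-3}\log^2\frac1\varepsilon$ improves to $\varepsilon^{-2}\log\frac1\varepsilon$.

**(2)** We prove a lower bound that matches the known-size result up to the logarithm (Theorem 1). For perfectly parallelizable jobs of known size, the best worst-case mean slowdown without preemption is therefore $\varepsilon^{-2}$ up to a logarithm, against $\varepsilon^{-1}$ for processor sharing. If allocations have any positive minimum size, the worst case is infinite at every load.

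**(3)** We locate a threshold among the traffic regimes $\lambda=1-\beta n^{-\alpha}$ of [1], for a fixed speed-up function (Corollary 2). With known sizes and exactly zero blocking, the value of the linear program is approached uniformly over size distributions when $\alpha<1/2$. When $\alpha>1/2$, the worst-case mean response time diverges. With unknown sizes we obtain convergence for $\alpha<1/3$.

**(4)** The scheme combines two mechanisms. A *safety test* keeps room, on every time scale, for the load of all shorter jobs, and it slows down new jobs when this room runs short. A *recovery rule* built from the Hardy–Littlewood maximal function then returns to full speed without overloading any time scale.

**Related work.** The closest results are [1] and the work of Li, Harchol-Balter and Berg [3]. The latter proves that a fixed-width policy is optimal in the mean-field limit for several job classes. That policy queues jobs, and the analysis keeps the size distributions fixed as $n\to\infty$ and assumes finite third moments. It allows renewal arrivals, which we do not. Earlier, Berg, Dorsman and Harchol-Balter [4] compared fixed-width policies with the malleable policy EQUI [5].

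Guarantees for general size distributions are well known when jobs may be rejected, as in the multi-rate Erlang model [6] and in the pricing of reusable resources [7]. Without rejection, non-preemptive systems are very sensitive to variability. The moment conditions for finite mean delay in a first-come-first-served multiserver queue depend on the load and the number of servers [8], and assignment by size intervals can also have diverging delay [9]. Theorem 1(ii) is a statement of this kind for all schedules. We know of no earlier non-preemptive policy that serves every job and has finite mean response time for every size distribution with finite mean.

Two ideas come from analysis. Our recovery rule is motivated by the fact, due to Coifman and Rochberg [10], that small powers of a maximal function oscillate little on every scale. Our lower bound ends with a stopping argument of the kind used for the weak-type inequality for the martingale square function [11].

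**Organization.** Section 2 describes the model. Section 3 defines the benchmark and states the lower bounds. Section 4 presents the scheme and the main theorem, which is proved in Section 5. Section 6 applies the results to specific traffic regimes.

## 2 System model

Jobs arrive at an initially empty system of $n$ servers as a Poisson process of rate $n\lambda$, where $\lambda\in(0,1)$. Job $j$ has an arrival time $T_j$, a class $\xi_j$ and a size $S_j>0$. The pairs $(\xi_j,S_j)$ are i.i.d., independent of the arrival times, and satisfy $\mathbb E[S]=1$. Nothing else is assumed about their distribution.

The scheduler knows $\lambda$ and this distribution. It sees the class of an arriving job but not its size. Classes lie in an arbitrary standard Borel space, and we say that *sizes are known* if $S$ is a function of $\xi$.

Fix $d\in[1,n]$. A job that is allocated $a\in(0,d]$ servers runs for time $S/s_\xi(a)$. Each speed-up function satisfies:

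- **P1.** $s_\xi$ is nondecreasing, and $s_\xi(a)=a$ for $a\le1$.
- **P2.** $s_\xi(a)/a$ is nonincreasing.

The concave speed-up functions of [1] satisfy both properties after linear interpolation. Unlike [1], we allow $a$ to be fractional. By P2, dividing an allocation by $x\ge1$ multiplies the execution time by at most $x$. For example, the job may receive a fixed quota $1/x$ of each of $a$ servers.

A *moldable schedule* gives every job a start time no earlier than its arrival, and an allocation that stays fixed until the job finishes. At most $n$ servers may be allocated at any time. Our lower bounds hold for all moldable schedules, including those that depend on the future. Our schemes are online and start every job on arrival.

**Notations.** Let $D_j$ be the time from the arrival of job $j$ to its completion. The mean response time is
$$\mathbb E[D]=\limsup_{T\to\infty}\frac1{n\lambda T}\,\mathbb E\sum_{T_j\le T}D_j .$$
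We write $|J|$ for the Lebesgue measure of a set $J$. Logarithms are natural.

## 3 Optimality criterion

A *target* is a static, possibly randomized, rule that assigns a width $W\in(0,d]$ to each job according to its class. The job's *target time* is $X=S/s_\xi(W)$, and the *load* of the target is $\lambda\mathbb E[WX]$. For $b\ge\lambda$, put
$$D^*(b)=\inf\{\mathbb E[X]:\ \lambda\mathbb E[WX]\le b\}.$$
The quantity $D^*=D^*(1)$ is the value of the linear programs in [1], and it is also the benchmark of [3]. It enforces the capacity constraint only on average.

The next theorem, proved in Appendix A, shows what must be lost when the constraint is enforced at all times and no job is blocked.

**Theorem 1.** *Fix $n$, $d$ and a speed-up function.*

*(i) Let $\lambda=1-\varepsilon$ with $0<\varepsilon\le1/8$. There is a size distribution on $\lceil\varepsilon^{-2}\rceil$ points for which every moldable schedule satisfies*
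$$\mathbb E[D]\ge\frac1{400\,n\,\varepsilon^2}.$$

*(ii) Let $\lambda\in(0,1)$, $a_0>0$ and $B<\infty$. There is a finitely supported size distribution for which every moldable schedule whose allocations are all at least $a_0$ satisfies $\mathbb E[D]\ge B$.*

Thus a guarantee that is uniform over size distributions requires both spare capacity and arbitrarily small allocations. We now show that these are enough.

## 4 A Zero-Blocking Allocation Scheme

Fix $\varepsilon\in(0,1/2]$, a target of load at most $1-\varepsilon$, and a constant $\kappa\ge1$ that is specified in Theorem 2. We measure allocations as *shares* of the whole system. Define
$$w_j=\frac{W_j}{\kappa n},\qquad \tau_j=\kappa X_j,\qquad \delta=\frac d{\kappa n},$$
so that $w_j\le\delta$.

On arrival, job $j$ receives a *stretch* $z_j=z(T_j,\tau_j)\ge1$ and the share $w_j/z_j$. When sizes are unknown, $z(t,\tau)$ will not depend on $\tau$.

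By P2, the job finishes within time $z_j\tau_j$. The scheme holds its share for exactly this long. This is possible because the size is revealed when the job finishes. We call job $j$ *present* at time $t$ if $T_j<t\le T_j+z_j\tau_j$.

The load carried by jobs with $\tau\in U$, and the budget we set aside for them, are
$$\nu(U)=n\lambda\,\mathbb E[w\tau;\ \tau\in U],\qquad \mu=(1+\varepsilon/2)\,\nu .$$
The total mass of $\mu$ is at most $1-\varepsilon/2$.

Let $B$ be a condition on a job's arrival time $u$, stretch $z$ and duration $\tau$. The share held at time $t$ by jobs satisfying $B$, and its compensator, are
$$Q_t(B)=\sum_{j\text{ present at }t}\frac{w_j}{z_j}\,\mathbf 1_B(T_j,z_j,\tau_j),$$
$$\bar Q_t(B)=\int\nu(d\tau)\int_0^t\mathbf 1\{t-u\le\tau z(u,\tau)\}\,\mathbf 1_B(u,z(u,\tau),\tau)\,\frac{du}{\tau z(u,\tau)} .$$

The scheme has levels $m=0,1,2,\dots$. With $A=16/\varepsilon\ge32$, their parameters are
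$$\sigma_m=\frac{\varepsilon}{16^{m+1}},\qquad Z_0=K_0=1,\qquad Z_m=A^{2^{m+2}},\quad K_m=Z_{m+1}\quad(m\ge1).$$
We will use the elementary facts
$$1/\sigma_m\le A^{m+1},\qquad \sigma_mK_m\ge\varepsilon/16,\qquad Z_{m+1}=Z_m^2\ \ (m\ge1).\tag{1}$$

**The safety test.** Let $t^\circ$ be the last arrival time strictly before $t$, or $0$ if there is none. For $y\ge0$, define
$$\varphi_m(t,y)=Q_t(z<Z_m,\ t-u\ge yZ_m)+\bar Q_t(u\le t^\circ,\ z\ge Z_m,\ \tau>y)+\mu(0,y].\tag{2}$$
The first term counts jobs of low stretch whose age already shows that $\tau>y$. The second estimates the share held by jobs of high stretch with $\tau>y$. The third is the room kept for all shorter jobs. The restriction $u\le t^\circ$ serves only to make the definition recursive over arrivals.

Level $i$ is *safe* at time $t$ if
$$\varphi_m(t,y)\le1-\sigma_i\qquad\text{for all }m\ge i\text{ and }y\ge0 .$$
Let $L(t)$ be the lowest safe level, with $L(t)=0$ for $t\le0$. The *required stretch* is $R(t)=K_{L(t)}$. The test does not use the size of any running job.

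It is not enough to take $z=R$. After an abrupt drop in $R$, new jobs with large shares would overlap with old stretched jobs, and together they could exceed their budget. We therefore let the stretch fall slowly. Put $\gamma=\varepsilon/8$.

**Recovery with unknown sizes.** Let $p=\lceil\log(8/\gamma)/\log(1+\gamma)\rceil$, and define
$$g(t)=R(t)^p\,\mathbf 1\{R(t)>1\},\qquad g^*(t)=\sup_{h>0}\frac1h\int_{t-h}^tg(u)\,du,$$
$$z(t,\tau)=z(t)=\max\{R(t),\ g^*(t)^{1/p}\}.\tag{3}$$

**Recovery with known sizes.** For each $\tau$ and $m\ge1$, say that there is an *$m$-alarm* at time $u$ if $L=m$ on more than a fraction $\gamma2^{-m}$ of the interval $[u-K_m\tau,u]$. Let $F(t,\tau)$ be the supremum of $1$ and of the numbers $K_m-\gamma(t-u)/\tau$, taken over all $m$-alarms at times $u\le t$ and all $m\ge1$. Define
$$z(t,\tau)=\max\{R(t),\ F(t,\tau)\}.\tag{4}$$

**Theorem 2.** *There are universal constants $C,c>0$ with the following property. Take any workload as in Section 2, any $\varepsilon\in(0,1/2]$ and any target of load at most $1-\varepsilon$. Put*
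$$\Gamma=\begin{cases}\varepsilon^{-3}\log^2(1/\varepsilon)&\text{for rule (3),}\\ \varepsilon^{-2}\log(1/\varepsilon)&\text{for rule (4), which requires known sizes,}\end{cases}$$
$$\kappa=\max\{1,\ C\Gamma d/n\},\qquad \theta=\exp(-c\,\varepsilon^2\kappa n/d).$$
*Then $\theta\le\varepsilon$, and the scheme has the following properties.*

*(i) Every job starts on arrival, and fewer than $n$ servers are allocated at all times.*

*(ii) For every $T>0$ and every measurable $f\ge0$,*
$$\frac1{n\lambda T}\,\mathbb E\sum_{T_j\le T}f(\xi_j,S_j)\,D_j\ \le\ (1+\theta)\,\kappa\,\mathbb E[f(\xi,S)X].$$

*(iii) The expected number of jobs that arrive in $[0,T]$ and do not receive exactly $W_j/\kappa$ servers is at most $\theta n\lambda T$.*

*In particular, if $\lambda\le1-\varepsilon$, a suitable target gives $\mathbb E[D]\le(1+2\theta)\,\kappa\,D^*(1-\varepsilon)$.*

Neither $\kappa$ nor $\theta$ depends on the size distribution, the speed-up functions or the number of classes. Since $f$ is arbitrary, the bound holds separately for every class and size, so short jobs are protected as well as long ones.

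When $n\ge C\Gamma d$, we have $\kappa=1$. All but an exponentially small fraction of the jobs then receive exactly their target width. For integer targets, fractional allocations are needed only on this rare event.

## 5 Proof of Theorem 2

Write $\Delta=\varepsilon^2/\delta$ and $c_1=2^{-23}$. Throughout we assume $\Delta\ge1/c_1$, which holds once $C$ is large. For the analysis we use the filtration that reveals $(\xi_j,S_j,W_j)$ at time $T_j$.

**Lemma 1.** *The scheme is well defined, $L$ is locally bounded, and $L$ and $z$ are predictable. The total share held is always less than one.*

*Proof.* We use induction over arrivals. Suppose the scheme is defined up to an arrival, or up to time $0$, and that the total share just afterwards is $q<1$. Up to and including the next arrival time, (2) is an explicit function of $t$ and of the history already constructed.

The first term of (2) is at most $q$, and it vanishes for $y\ge t/Z_m$. The second term is at most $n\lambda\delta t/Z_m$. Hence
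$$\sup_y\varphi_m(t,y)\le\max\{q+\mu(0,t/Z_m],\ 1-\varepsilon/2\}+n\lambda\delta t/Z_m .$$
As $m\to\infty$, the right side tends to $\max\{q,1-\varepsilon/2\}<1$, uniformly for bounded $t$. Since $\sigma_i\to0$, the level $L$ is bounded until the next arrival. So $z$ is defined and bounded there too, and both processes are predictable.

Suppose the next arrival occurs at time $t$ and $L(t)=i$. Taking $y=0$ and $m$ large in the safety test shows that the present jobs hold at most $1-\sigma_i$. The new job takes at most $\delta/K_i$, which is less than $\sigma_i$ by (1). ∎

The main step is to show that high levels are rare, whatever the workload.

**Proposition 1.** *Under either recovery rule, for all $t>0$ and $M\ge0$,*
$$\mathbb P(L(t)>M)\le\big(A^2e^{-c_1\Delta}\big)^{2^M}.$$

The proof rests on three lemmas, which are proved in the appendix.

**Lemma 2.** *Under either recovery rule, on every sample path and for all $t,\tau>0$,*
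$$\int_0^t\mathbf 1\{t-u\le\tau z(u,\tau)\}\,\frac{du}{\tau z(u,\tau)}\le1+\frac\varepsilon2.\tag{5}$$
*Consequently,*
$$\bar Q_t(\tau\in U)\le\mu(U)\qquad\text{for every Borel set }U.\tag{6}$$
*Moreover, let $P_m=\sup_t\mathbb P(L(t)=m)$. Let $q=p$ for rule (3) and $q=2$ for rule (4). Then, for all $T,\tau>0$, the averages over $t\in[0,T]$ of $\mathbb E[z(t,\tau)-1]$ and of $\mathbb P(z(t,\tau)>1)$ are both at most $\sum_{m\ge1}K_m^qP_m$.*

**Lemma 3.** *Fix $t>0$ and $M\ge0$, and let $k=\max\{M-1,0\}$. Except with probability at most $28A^{M+1}e^{-c_12^M\Delta}$,*
$$\big|(Q_t-\bar Q_t)(u\in J,\ z\ge Z_l,\ \tau>y)\big|\le\sigma_M\tag{7}$$
*holds simultaneously for all intervals $J$, all $l\ge k$ and all $y\ge0$.*

**Lemma 4.** *Fix $t>0$ and $M\ge2$, and let $\omega=3M/Z_{M-1}$. Except with probability at most $A^{M+1}e^{-c_12^M\Delta}$,*
$$Q_t\big(z\ge K_i,\ h\le t-u\le(1+\omega)h\big)\le\sigma_i/2\tag{8}$$
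*holds simultaneously for all $h>0$ and all $i<M$.*

Lemma 2 says that the compensator never exceeds the budget of any range of durations. Lemma 3 says that jobs with small shares follow their compensator. Lemma 4 deals with the lack of size information: it is unlikely that many of the present jobs arrived in a window that is short compared with their age.

### 5.1 Proof of Proposition 1

Assume that (7) holds, and that (8) holds if $M\ge2$. We show that level $M$ is safe at time $t$. This proves the proposition, because $29A^{M+1}\le A^{M+2}\le A^{2^{M+1}}$.

*Step 1: reduction to one function.* Define
$$\psi(y)=Q_t(z<Z_k,\ t-u\ge yZ_M)+\bar Q_t(z\ge Z_k,\ \tau>y)+\mu(0,y].$$
Let $m\ge M$. A present job with $z<Z_m$ and age at least $yZ_m$ has $\tau>y$. Therefore
$$\begin{aligned}\varphi_m(t,y)&\le Q_t(z<Z_k,\ t-u\ge yZ_M)+Q_t(Z_k\le z<Z_m,\ \tau>y)\\&\qquad+\bar Q_t(z\ge Z_m,\ \tau>y)+\mu(0,y]\\&\le\psi(y)+2\sigma_M,\end{aligned}$$
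where we used (7) with $l=k$ and with $l=m$. It is thus enough to prove that
$$\psi(y)\le1-3\sigma_M\qquad\text{for all }y\ge0.\tag{9}$$

By (6), the sum of the last two terms of $\psi$ is nondecreasing in $y$ and is at most $1-\varepsilon/2$. So (9) holds if no present job has $z<Z_k$. This covers $M\le1$, where $Z_k=1$. From now on, $M\ge2$, $k=M-1$, and some present job has $z<Z_k$.

Let $u_0$ be the latest arrival time of a present job with $z<K_M$, and put $h=t-u_0>0$. Then $L(u_0)\le M-1$. Every present job with $z<Z_k$ has age at least $h$, so the first term of $\psi$ is constant on $[0,h/Z_M]$. Hence $\psi$ is nondecreasing on this interval, and we may assume
$$y\ge h/Z_M.\tag{10}$$

*Step 2: choice of an earlier safe time.* Put $b=3h/Z_k$ and $J_a=[u_0-ab,\,u_0]$ for $a=0,\dots,M$. Let $i_a$ be the least value of $L(T_j)$ over the arrivals in $J_a$. Then
$$M-1\ge i_0\ge i_1\ge\dots\ge i_M\ge0,$$
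so $i_a=i_{a+1}$ for some $a<M$. Call this common value $i$, and choose an arrival time $r\in J_a$ with $L(r)=i$. Since $k\ge i$, the safety test at time $r$ gives
$$\varphi_k(r,y)\le1-\sigma_i.\tag{11}$$
Every job that arrived in $J_{a+1}$ has stretch at least $K_i$. Also, $t-r\le h+Mb=(1+\omega)h\le2h$.

*Step 3: comparison of times $r$ and $t$.* By (7),
$$\psi(y)\le Q_t(z<Z_k,\ t-u\ge yZ_M)+Q_t(z\ge Z_k,\ \tau>y)+\mu(0,y]+\sigma_M.\tag{12}$$
We divide the jobs counted on the right into four groups.

(a) *Jobs that arrived after $u_0$.* They have $z\ge K_M=Z_{M+1}$, so they are counted only if $\tau>y$. By (7), (10) and (1), they contribute at most
$$\bar Q_t(u>u_0,\ z\ge K_M,\ \tau>y)+\sigma_M\le\frac h{yK_M}+\sigma_M\le\frac1{Z_M}+\sigma_M\le2\sigma_M .$$

(b) *Jobs that arrived in $J_{a+1}$.* They have $z\ge K_i$ and age in $[h,(1+\omega)h]$. By (8), they contribute at most $\sigma_i/2$.

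(c) *Earlier jobs with $z\ge Z_k$.* They arrived by time $r^\circ$. By (7), they contribute at most
$$\bar Q_t(u\le r^\circ,\ z\ge Z_k,\ \tau>y)+\sigma_M\le\bar Q_r(u\le r^\circ,\ z\ge Z_k,\ \tau>y)+\sigma_M .$$
This is the second term of $\varphi_k(r,y)$ plus $\sigma_M$.

(d) *Earlier jobs with $z<Z_k$.* Such a job arrived at a time $u<r-b$, so it was present at time $r$. Moreover,
$$\frac{t-u}{r-u}\le1+\frac{2h}b=1+\frac{2Z_k}3\le Z_k=\frac{Z_M}{Z_k}.$$
Since $t-u\ge yZ_M$, it follows that $r-u\ge yZ_k$. The job is therefore counted in the first term of $\varphi_k(r,y)$.

Inserting these four bounds into (12), and using (11) and $\sigma_i\ge16\sigma_M$, we obtain
$$\psi(y)\le\varphi_k(r,y)+\frac{\sigma_i}2+4\sigma_M\le1-\frac{\sigma_i}2+4\sigma_M\le1-4\sigma_M .$$
This proves (9). ∎

### 5.2 Proof of Theorem 2

Part (i) is Lemma 1. Since $K_{M+1}=(A^{16})^{2^M}$, Proposition 1 gives
$$\sum_{m\ge1}K_m^qP_m\le\sum_{M\ge0}\big(A^{16q+2}e^{-c_1\Delta}\big)^{2^M}.$$

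We have $\log A\le5\log(1/\varepsilon)$ and $p=O(\varepsilon^{-1}\log(1/\varepsilon))$. Hence $q\log A=O(\varepsilon^2\Gamma)$ under both rules. The choice of $\kappa$ gives $\Delta=\varepsilon^2\kappa n/d\ge C\varepsilon^2\Gamma$. For a large universal $C$, we therefore have $A^{16q+2}\le e^{c_1\Delta/2}$.

Take $c=c_1/4$. Then $\theta=e^{-c_1\Delta/4}\le1/A\le\varepsilon$, and
$$\sum_{m\ge1}K_m^qP_m\le\sum_{M\ge0}\theta^{2^{M+1}}\le2\theta^2\le\theta.\tag{13}$$

Recall that $D_j\le z(T_j,\tau_j)\,\kappa X_j$. Let $\bar z(\tau)$ be the average of $\mathbb E[z(t,\tau)]$ over $t\in[0,T]$. Since $z$ is predictable, the compensation formula for marked Poisson processes gives
$$\mathbb E\sum_{T_j\le T}f(\xi_j,S_j)D_j\le n\lambda T\;\mathbb E\big[f(\xi,S)\,\kappa X\,\bar z(\kappa X)\big].$$
By Lemma 2 and (13), $\bar z\le1+\theta$, which proves (ii). The same argument applied to $\mathbf 1\{z_j>1\}$ proves (iii). For the last assertion, take $f=1$ and a target whose value is close enough to $D^*(1-\varepsilon)$. ∎

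## 6 Traffic Regimes

For linear speed-up, the upper and lower bounds can be compared directly.

**Corollary 1.** *Let $s(a)=a$ on $(0,d]$, and let $\lambda=1-\varepsilon$ with $\varepsilon\le1/8$. Let $V$ be the supremum, over size distributions of mean one, of the optimal mean response time with known sizes. Then*
$$\max\Big\{\frac1d,\ \frac1{400\,n\varepsilon^2}\Big\}\le V\le(1+\varepsilon)\max\Big\{\frac1d,\ \frac{C\log(1/\varepsilon)}{n\varepsilon^2}\Big\}.$$
*This holds whether we optimize over all moldable schedules or only over online schemes that start every job on arrival.*

*Proof.* For the lower bound, use $D_j\ge S_j/d$ and Theorem 1(i). For the upper bound, apply Theorem 2 with $W=d$. ∎

When $d=n$, the model is an M/G/1 queue whose server has speed $n$ and can be split at will. Under processor sharing, a job of size $x$ has mean response time $x/(n\varepsilon)$. Theorem 2(ii) gives $O(\Gamma x/n)$, although each job's service rate is fixed on arrival. Preemption is thus not needed for bounded slowdown under heavy tails. Corollary 1 shows that, in the worst case, it is needed to reach the order $1/\varepsilon$.

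We next turn to the scaling of [1].

**Corollary 2.** *Fix an integer $d$ and a concave increasing speed-up function on $\{0,\dots,d\}$, interpolated linearly. Let $\lambda=1-\beta n^{-\alpha}\in(0,1)$ with $\alpha\ge0$ and $\beta>0$. As $n\to\infty$, the following hold, with the bounds in (i) and (ii) uniform over size distributions of mean one.*

*(i) If $\alpha<1/3$, the scheme with unknown sizes blocks no job and achieves $\mathbb E[D]\le D^*+O(n^{-1/3}\log^{2/3}n)$.*

*(ii) If $\alpha<1/2$, the scheme with known sizes blocks no job and achieves $\mathbb E[D]\le D^*+O(n^{-1/2}\log^{1/2}n)$.*

*(iii) If $\alpha>1/2$, then for each large $n$ there is a size distribution for which every moldable schedule has $\mathbb E[D]\ge n^{2\alpha-1}/(400\beta^2)$, although $D^*\le1$.*

*Proof.* Let $\pi_i$ be the fraction of the total size that a target assigns to width $i$. Then
$$D^*(b)=\min\Big\{\sum_i\frac{\pi_i}{s(i)}:\ \sum_i\frac{i\,\pi_i}{s(i)}\le\frac b\lambda\Big\},$$
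where the minimum is over probability vectors on $\{1,\dots,d\}$. Indeed, widths below one are dominated by width one, and an interpolated width is equivalent to a mixture of its two neighbours. The minimum is attained by drawing widths from $\pi$ independently of size.

This value does not depend on the size distribution. As a function of $b/\lambda\ge1$, it is continuous and piecewise linear with finitely many pieces. Hence $D^*(1-\varepsilon)\le D^*+O(\varepsilon)$ whenever $\lambda\le1-\varepsilon$.

For (i), take $\varepsilon=C'n^{-1/3}\log^{2/3}n$. For (ii), take $\varepsilon=C'n^{-1/2}\log^{1/2}n$. If $C'$ is a large enough constant, then $\kappa=1$ and $\lambda\le1-\varepsilon$ for large $n$, and Theorem 2 applies with $\theta\le\varepsilon$. Part (iii) is Theorem 1(i). ∎

For comparison, when the optimal target uses two widths and sizes are exponential, [1] bounds both the blocking probability and the optimality gap by $O(n^{-\min\{1/4,(1-\alpha)/2\}})$ for $\alpha\in(0,1)$. Corollary 2 shows that, once every job must be served, the Halfin–Whitt exponent $\alpha=1/2$ is the boundary for uniform asymptotic optimality with known sizes.

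## 7 Conclusion

With Poisson arrivals, divisible servers and a known workload distribution, moldable jobs can all start on arrival, with a mean slowdown that is bounded over all size distributions. The constants in our construction have not been optimized, and several questions remain.

For unknown sizes, the worst-case exponent of $1/\varepsilon$ lies between $2$ and $3$. For known sizes, we do not know whether the logarithm is necessary. Our safety test also uses the exact load measure $\nu$, whereas processor sharing needs no knowledge of the workload. It would be interesting to find a moldable scheme with the same property. Finally, our results do not settle the insensitivity of the particular greedy scheme of [1].

## Appendix A. Proof of Theorem 1

Since $s(a)\le a$, replacing the speed-up function by the linear one only makes jobs finish earlier. We may therefore assume linear speed-up. We measure work so that the whole system has speed one. The quantity
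$$n\lambda\,\mathbb E[D]=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{T_j\le T}D_j$$
does not depend on the unit of time, so we need not normalize the mean size.

For integers $N\ge1$ and $\Theta\ge2$, consider a workload with $N$ types. Jobs of type $\ell$ have work $x_\ell=\Theta^{-2\ell}$ and arrive at rate $\lambda/(Nx_\ell)$.

**Lemma 5.** *Suppose that, for arbitrarily large $\Theta$, some moldable schedule has $n\lambda\mathbb E[D]\le B$. Then there are random variables $U_1,\dots,U_N\ge0$ such that*
$$\sum_\ell U_\ell\le1,\qquad\mathbb E[U_\ell\mid U_1,\dots,U_{\ell-1}]=\frac\lambda N,\qquad\mathbb E\,\#\{\ell:U_\ell>0\}\le B .$$
*If all allocations in these schedules are at least $a_0$, then each $U_\ell$ is either zero or at least $a_0/n$.*

*Proof.* For each such $\Theta$, choose an integer $T$ with $\mathbb E\sum_{T_j\le T}D_j\le(B+1/\Theta)T$. Let $t$ be uniform on $[0,T]$ and independent of everything else. Let $U_\ell(t)$ be the total share of the running jobs of type $\ell$. The expected number of jobs in the system at time $t$ is at most $B+1/\Theta$, and so is the expected number of positive $U_\ell(t)$.

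Fix $\ell$, and divide $[0,T]$ into blocks of length $b=\Theta x_\ell$. Let $t'$ be the left endpoint of the block containing $t$, and let $\bar U$ be the average of $U_\ell$ over that block.

For $i<\ell$, the function $U_i$ changes only when a job of type $i$ starts or finishes. The expected number of such events is at most $2T/x_i$. Hence
$$\mathbb P(U_i(t)\ne U_i(t'))\le2b/x_i\le2/\Theta.\tag{14}$$

Call a job of type $\ell$ *cut* if it does not finish in the block in which it arrives. A cut job either arrives in the last fraction $\Theta^{-1/2}$ of its block, or has $D_j\ge\Theta^{1/2}x_\ell$. The expected total work of cut jobs is therefore at most $(B+2)T\Theta^{-1/2}$.

In each block, take the absolute difference between the type-$\ell$ work done and the type-$\ell$ work arriving. These differences sum to at most twice the work of the cut jobs. The work arriving in a block, divided by $b$, has mean $\lambda/N$ and variance at most $1/\Theta$. Thus
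$$\mathbb E\,|\bar U-\lambda/N|\le(2B+5)\,\Theta^{-1/2}.\tag{15}$$

By (14) and (15), for every bounded continuous $f$, as $\Theta\to\infty$,
$$\mathbb E\big[f\big((U_i(t))_{i<\ell}\big)\,(U_\ell(t)-\lambda/N)\big]=\mathbb E\big[f\big((U_i(t'))_{i<\ell}\big)\,(\bar U-\lambda/N)\big]+o(1)\to0 .$$
Let $(U_\ell)$ be a subsequential weak limit of $(U_\ell(t))$. The last display gives the conditional means. The number of positive coordinates is lower semicontinuous, so its expectation in the limit is at most $B$. The remaining conditions define closed sets and pass to the limit. ∎

*Proof of (i).* Take $N=\lceil\varepsilon^{-2}\rceil$, and suppose that the hypothesis of Lemma 5 holds with $B=1/(400\varepsilon^2)$. The process
$$Y_\ell=\varepsilon+\sum_{i\le\ell}(\lambda/N-U_i)$$
is a martingale. It ends at $Y_N=1-\sum_\ell U_\ell\ge0$, so it is nonnegative. Its upward steps are at most $1/N\le\varepsilon$.

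Stop $Y$ when it first exceeds $4\varepsilon$, which happens with probability at most $1/4$. The stopped martingale lies in $[0,5\varepsilon]$ and has mean $\varepsilon$. The expected sum of its squared increments is therefore at most $5\varepsilon^2$.

So, with probability at least $1/2$, $Y$ never exceeds $4\varepsilon$ and $\sum_\ell(U_\ell-\lambda/N)^2\le20\varepsilon^2$. On this event,
$$\sum_\ell U_\ell\ge1-4\varepsilon\ge\frac12,\qquad\sum_\ell U_\ell^2\le40\varepsilon^2+\frac2N\le42\varepsilon^2 .$$
By the Cauchy–Schwarz inequality, at least $1/(168\varepsilon^2)$ of the $U_\ell$ are then positive. This gives $B\ge1/(336\varepsilon^2)$, a contradiction. Hence, for all large $\Theta$, every schedule has $\mathbb E[D]>B/(n\lambda)\ge B/n$.

*Proof of (ii).* Take $N>n/a_0$, and suppose that the hypothesis of Lemma 5 holds for some finite bound, with all allocations at least $a_0$. Since $U_\ell\le1$, we have $\mathbb P(U_\ell>0\mid U_1,\dots,U_{\ell-1})\ge\lambda/N$. So, with positive probability, all $N$ variables are at least $a_0/n$. Their sum then exceeds one, a contradiction. ∎

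## Appendix B. Proof of Lemma 2

Inequality (6) follows by integrating (5) against $\nu$ over $U$. To prove (5), fix $t$ and $\tau$, and let
$$E=\{u\in(0,t):\ t-u\le\tau z(u,\tau)\}.$$
This set is nonempty because $z\ge1$.

**Rule (3).** We use the one-sided maximal inequality of Riesz [12]: if $f\ge0$ is integrable and $x>0$, then $|\{f^*>x\}|\le x^{-1}\int f$. By Lebesgue's differentiation theorem, $g\le g^*$ almost everywhere. Hence $z^p=\max\{1,g^*\}$ almost everywhere.

We first show that, for all $r>0$, $H>0$ and $v\ge1$,
$$|\{u\in[r-H,r]:\ z(u)>v\,z(r)\}|\le2Hv^{-p}.\tag{16}$$
This is trivial if $v^p<2$, so assume $v^p\ge2$. Put $x=z(r)^p\ge g^*(r)$. Suppose that $u\in[r-H,r]$ and that the average of $g$ over $[u-h,u]$ exceeds $v^px$. Then
$$2xh<\int_{u-h}^rg\le x(h+H),$$
so $h<H$. Only the restriction of $g$ to $[r-2H,r]$ is therefore relevant, and its integral is at most $2Hx$. The maximal inequality gives (16).

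Now choose $r\in E$ with $z(r)\le(1+\gamma)\inf_Ez$, and put $h_0=\tau z(r)\ge t-r$. The points of $E$ with $t-u\le(1+\gamma)h_0$ contribute at most $(1+\gamma)^2$ to (5).

For $v=(1+\gamma)2^j$ with $j\ge0$, consider the points of $E$ with $vh_0<t-u\le2vh_0$. They lie in $[r-2vh_0,r]$ and satisfy $z(u)>vz(r)$. By (16), their measure is at most $4vh_0\,v^{-p}$. The integrand on them is at most $1/(vh_0)$, so they contribute at most $4v^{-p}$. Summing over $j$, the integral in (5) is at most
$$(1+\gamma)^2+8(1+\gamma)^{-p}\le(1+\gamma)^2+\gamma\le1+4\gamma=1+\varepsilon/2 .$$

For the last assertion, the maximal inequality gives
$$|\{t\in[0,T]:z(t)>v\}|\le v^{-p}\int_0^Tg\qquad(v\ge1).$$
Taking $v=1$ bounds the time during which $z>1$. Integrating over $v\ge1$ and using $p\ge2$ gives $\int_0^T(z-1)\le\int_0^Tg$. Both claims follow, since $\mathbb E[g(t)]\le\sum_{m\ge1}K_m^pP_m$.

**Rule (4).** We omit the argument $\tau$. By construction, $F(u')\ge F(u)-\gamma(u'-u)/\tau$ whenever $u\le u'$.

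Let $E_0=\{u\in E:z(u)=F(u)\}$. If $u\in E_0$, then $\tau z(u')\ge(1-\gamma)(t-u)$ for all $u'\in[u,t]$. The interval $[u,t]$ thus contributes at most $1/(1-\gamma)$ to (5). Letting $u$ approach $\inf E_0$ shows that $E_0$ contributes at most the same amount.

The rest of $E$ is the union of the sets $E_m=\{u\in E:L(u)=m,\ K_m>F(u)\}$ for $m\ge1$. We have $E_m\subset[t-K_m\tau,t]$. If $u\in E_m$, there is no $m$-alarm at $u$, and $E_m\cap(0,u]\subset[u-K_m\tau,u]$. It follows that $|E_m|\le\gamma2^{-m}K_m\tau$, so $E_m$ contributes at most $\gamma2^{-m}$. The total is at most $1/(1-\gamma)+\gamma\le1+4\gamma$, which proves (5).

An $m$-alarm can raise $F(t)$ above one only if it occurs in $[t-K_m\tau/\gamma,\,t]$. In that case, $L=m$ on a set of measure greater than $\gamma2^{-m}K_m\tau$ inside $[t-2K_m\tau/\gamma,\,t]$. By Markov's inequality, this has probability at most $2^{m+1}\gamma^{-2}P_m$. Hence
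$$\mathbb E[z(t);\ z(t)>1]\le\sum_{m\ge1}K_m\big(1+2^{m+1}\gamma^{-2}\big)P_m\le\sum_{m\ge1}K_m^2P_m,$$
which gives both remaining claims. ∎

## Appendix C. Proof of Lemma 3

We first record two standard tail bounds. Let $f(u,w,\tau)\in[0,b]$ be predictable, and put
$$Y_v=\sum_{T_j\le v}f(T_j,w_j,\tau_j),\qquad\bar Y_v=n\lambda\int_0^v\mathbb E_{w,\tau}[f(u,w,\tau)]\,du,$$
where $\mathbb E_{w,\tau}$ averages over the mark only. For every real $\vartheta$, the process
$$\exp\Big(\vartheta Y_v-n\lambda\int_0^v\mathbb E_{w,\tau}[e^{\vartheta f}-1]\,du\Big)$$
is a nonnegative supermartingale [13].

Suppose that $\bar Y_t\le1$ surely, and let $0<x\le1$. Take $\vartheta=\pm x/(2b)$ and use $e^{\vartheta f}-1\le\vartheta f+\vartheta^2bf$. The maximal inequality for supermartingales gives
$$\mathbb P\Big(\sup_{v\le t}|Y_v-\bar Y_v|>x\Big)\le2e^{-x^2/(4b)}.\tag{17}$$

Suppose instead that $\bar Y_t\le a$ surely, and let $x>a$. Take $e^{\vartheta b}=x/a$ and use $e^{\vartheta f}-1\le(e^{\vartheta b}-1)f/b$. For every stopping time $\varsigma\le t$, this gives
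$$\mathbb P(Y_t-Y_\varsigma\ge x\mid\mathcal F_\varsigma)\le(ea/x)^{x/b}.\tag{18}$$

For fixed $t$ and a deterministic condition $B$, the pair $Q_t(B,\,u\le v)$ and $\bar Q_t(B,\,u\le v)$ is of the form $Y_v$ and $\bar Y_v$. By (6), $\bar Y_t\le1$.

Now put $x=\sigma_M/3$. Let $\mathcal U$ consist of $\emptyset$, $(0,\infty)$, and the open and closed half-lines starting at the points $\inf\{y:\mu(0,y]\ge jx\}$ for $1\le j\le1/x$. This family has at most $7/\sigma_M$ members. For every $y\ge0$, there are $U_-,U_+\in\mathcal U$ with
$$U_-\subset(y,\infty)\subset U_+,\qquad\mu(U_+\setminus U_-)\le x .$$

Apply (17), with $b=\delta/Z_l$, to the condition $\{z\ge Z_l,\ \tau\in U\}$ for each $l\ge k$ and $U\in\mathcal U$. Suppose that none of these deviations exceeds $x$. Then the deviation over any interval $J$ is at most $2x$. By (6), passing from $U_\pm$ to $(y,\infty)$ adds at most $x$, so (7) holds. The failure probability is thus at most
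$$\frac{14}{\sigma_M}\sum_{l\ge k}\exp\Big(-\frac{\sigma_M^2Z_l}{36\,\delta}\Big).$$

For $M\le1$, we have $\sigma_M^2Z_k\ge2^{M-17}\varepsilon^2$. For $M\ge2$, (1) gives
$$\sigma_M^2Z_k\ge A^{2^{M+1}-2M-2}\ge A^{2^{M-1}}\ge2^M .$$
In both cases, $\sigma_M^2Z_k/(36\delta)\ge c_12^M\Delta\ge1$. Since $Z_{l+1}\ge2Z_l$, the sum is at most twice its first term. The lemma follows from $1/\sigma_M\le A^{M+1}$. ∎

## Appendix D. Proof of Lemma 4

Fix $i<M$, and put $x=\sigma_i/2$ and $b=\delta/K_i$. By (1),
$$\frac x{4b}\ge\frac{\varepsilon}{128\,\delta}\ge c_1\Delta\ge1.\tag{19}$$

For $j\in\mathbb Z$, let $I_j=[(1+\omega)^j,(1+\omega)^{j+2})$. Every interval $[h,(1+\omega)h]$ is contained in some $I_j$. Let $B_j$ be the condition $\{z\ge K_i,\ t-u\in I_j\}$.

In the integral defining $\bar Q_t$, we have $1/(\tau z)\le1/(t-u)$. Also, each age lies in exactly two of the intervals $I_j$. Together with (6), these facts give
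$$\bar Q_t(B_j)\le2\log(1+\omega)\le2\omega,\qquad\sum_j\bar Q_t(B_j)\le2 .\tag{20}$$
The second bound is what allows us to sum over infinitely many time scales.

Since $M\ge2$ and $A\ge32$, we have $48eM\le A^M$. Using $1/\sigma_i\le A^M$, we obtain
$$\frac{8e\omega}x=\frac{48eM}{\sigma_iZ_{M-1}}\le A^{2M-2^{M+1}}\le e^{-2^M}.\tag{21}$$

Reveal the jobs counted in $Q_t(B_j)$ in order of arrival, and stop when their total share first exceeds $x/2$. By Markov's inequality, this happens with probability at most $2\,\mathbb E[\bar Q_t(B_j)]/x$. At that moment the total is at most $x/2+b\le3x/4$, by (19).

To exceed $x$, the total must then gain a further $x/4$. By (18)–(21), the conditional probability of this is at most
$$\Big(\frac{8e\omega}x\Big)^{x/(4b)}\le e^{-c_12^M\Delta}.$$

Summing over $j$ and using (20), inequality (8) fails for this $i$ with probability at most $(8/\sigma_i)\,e^{-c_12^M\Delta}$. Finally, $\sum_{i<M}8/\sigma_i\le16A^M\le A^{M+1}$, which completes the proof. ∎
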